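# A direct proof that (k,l)-contextual tree languages are learnable from positive examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Raeymaekers, Bruynooghe and Van den Bussche that collecting the forks of positive examples identifies every $(k,l)$-contextual tree language in the limit. The proof works from the definitions and uses no lemmas. Characteristic samples, on which the original proof rests, are obtained afterwards as a corollary.

## 1 Introduction

Positive examples do not suffice to identify an arbitrary regular language in the limit [4]. They do suffice for languages in which membership is decided by inspecting pieces of a fixed size, both for strings [3, 10] and for ranked trees [7]. To extract information from web pages, Raeymaekers, Bruynooghe and Van den Bussche [11] introduced such a class for unranked trees, the $(k,l)$-contextual tree languages. The pieces are called forks, and the learner accepts a tree when all its forks have been seen in the examples. Their main theorem [11, Proposition 6] states that this learner converges to the target language.

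Their proof follows the plan of [1, 10]: construct a special finite subset of the target, prove that it determines the target, and wait until it has been presented. The simplest earlier proof we know, Heinz's general treatment of such learners [5], follows the same plan.

The present paper starts from the learner instead. Its contributions are:

- A proof of the full theorem, for the same learner, that needs no characteristic sample, no representative set, no minimality property of the hypotheses and no equivalence relation on trees.
- A derivation of the existence of characteristic samples [11, Proposition 5] from the theorem, so that nothing is lost by skipping them.

The only tool is that an increasing sequence of subsets of a finite set is eventually constant. Ascending chains are standard in learning theory [2, 12], and we claim a shorter derivation, not a new principle.

Section 2 contains the definitions and the proof. We compare with earlier proofs in Section 3 and conclude in Section 4.

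## 2 (k,l)-Contextual Tree Languages

Section 2.1 recalls the notions of [11]. Section 2.2 proves the theorem, and Section 2.3 deduces the existence of characteristic samples.

### 2.1 Preliminary Definitions

Fix a finite alphabet $\Sigma$ and integers $k,l\geq 1$. A *tree* is a finite term $f(s_1\ldots s_d)$, where $f\in\Sigma$, $d\geq 0$ and $s_1,\ldots,s_d$ are trees. We write $f$ when $d=0$. Its *subtrees* are the tree itself and the subtrees of the $s_i$. The set of all trees is $T(\Sigma)$.

The only *$(k,1)$-root* of $f(s_1\ldots s_d)$ is $f$. For $l>1$, its *$(k,l)$-roots* are the trees $f(r_1\ldots r_j)$, where $j=\min(k,d)$ and, for some $0\leq p\leq d-j$, each $r_i$ is a $(k,l-1)$-root of $s_{p+i}$. The *forks* of a tree $t$ are the $(k,l)$-roots of its subtrees. We write $F(t)$ for the set of forks of $t$, and $F(E)=\bigcup_{t\in E}F(t)$ for a set $E$ of trees.

**Definition 1.** *For a set $G$ of trees, let $\mathcal L(G)=\{t\in T(\Sigma)\mid F(t)\subseteq G\}$. A language of this form is called $(k,l)$-contextual.*

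*Example 1.* Let $k=l=2$, $\Sigma=\{a,b,c,e\}$ and $G=\{b,\ c,\ a(b\,c),\ a(c\,b),\ a(e)\}$. Then $\mathcal L(G)$ consists of $b$, $c$ and the trees $a(w)$ in which $w$ is an alternating sequence of at least two leaves $b$ and $c$. The element $a(e)$ is never used, because no element of $G$ has root label $e$.

### 2.2 Learning from Positive Examples

A *positive presentation* of a language $L$ is an infinite sequence $t_1,t_2,\ldots$, possibly with repetitions, such that $L=\{t_1,t_2,\ldots\}$. After $n$ examples, the learner of [11] has stored the set $G_n$ and conjectures the language $L_n$, where

$$G_n=F(t_1)\cup\cdots\cup F(t_n),\qquad L_n=\mathcal L(G_n).$$

The main theorem is the following. We include the convergence of the stored sets, as required in Gold's model [4].

**Proposition 1.** *For every positive presentation of a $(k,l)$-contextual language $L=\mathcal L(G)$, there is an $m$ such that $G_n=G_m$ and $L_n=L$ for all $n\geq m$.*

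**Proof** A fork has at most $l$ levels and at most $k$ children per node, so there are finitely many forks over $\Sigma$. The increasing sequence $G_1\subseteq G_2\subseteq\cdots$ is therefore constant from some index $m$ on, and $G_m=\bigcup_{i\geq1}F(t_i)$. For any tree $t$,

$$t\in L\ \Longrightarrow\ F(t)\subseteq G_m\ \Longrightarrow\ F(t)\subseteq G\ \Longrightarrow\ t\in L .$$

The first implication holds because each tree of $L$ is some $t_i$, the second because each $t_i$ lies in $\mathcal L(G)$, and the third by Definition 1. Hence $L=\mathcal L(G_m)=L_n$ for all $n\geq m$. □

*Example 2.* Suppose that a presentation of the language of Example 1 begins with $b$, $a(b\,c)$, $a(b\,c\,b)$. Then $G_1=\{b\}$, $G_2=\{b,c,a(b\,c)\}$ and $G_3=G\setminus\{a(e)\}$. Nothing is added later, so we can take $m=3$. The learner finds the language without ever finding $G$ itself.

The proof uses three facts, once each. None can be dropped, as the case $l=1$ shows, where $F(t)$ is the set of labels of $t$:

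- *There are finitely many forks.* If $\Sigma$ were infinite and $L=T(\Sigma)$, every $L_n$ would miss some label.
- *Each tree of $L$ is presented.* If $L=T(\{a,b\})$ and the sequence is $a,a,\ldots$, no $L_n$ contains $b$.
- *Each presented tree is in $L$.* If $L=T(\{a\})$ and $t_1=b$, every $L_n$ contains $b$.

### 2.3 Characteristic Samples

The proof of the main theorem is complete. We now recover the proposition from which it was deduced in [11].

**Definition 2.** *A finite subset $S$ of a $(k,l)$-contextual language $L$ is a characteristic sample of $L$ if every $(k,l)$-contextual language that includes $S$ also includes $L$.*

**Corollary 1.** *Each $(k,l)$-contextual language $L$ has a characteristic sample of at most $|F(L)|$ trees.*

**Proof** If $L$ is empty, take $S=\emptyset$. Otherwise $L$, being countable, has a positive presentation. Take $m$ as in Proposition 1, put $G_0=\emptyset$, and let $S=\{t_i\mid G_i\neq G_{i-1}\}$ be the set of examples that contribute a new fork. Then $F(S)=G_m$ and $|S|\leq|G_m|=|F(L)|$. If $S\subseteq\mathcal L(G')$, then $G_m\subseteq G'$, so $L=\mathcal L(G_m)\subseteq\mathcal L(G')$. □

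## 3 Related Work

We first discuss proofs that construct a sample, and then general criteria for learnability.

### 3.1 Sample Based Proofs

The proof in [11] proceeds in four stages:

1. It shows that $F(L)$ is the least set defining $L$, called the representative set, and obtains $L_n\subseteq L$ from this.
2. It calls two trees equivalent when they have the same forks, and shows that every $(k,l)$-contextual language is a finite union of equivalence classes.
3. It selects one tree from each class in $L$, and verifies against every other $(k,l)$-contextual language that the selection is a characteristic sample.
4. It waits until the presentation has exhausted this sample.

Heinz [5] replaces $F$ by an arbitrary map from strings to finite sets, and his argument applies equally to trees. It avoids the equivalence classes by selecting one witness for each element of $F(L)$, so the size bound in Corollary 1 is already implicit in his work. It still shows that the learner returns the least language of the class containing the data, constructs a characteristic sample, and locates that sample in the presentation. (We give this outline from memory, and no proof above depends on it.) Heinz, Kasprzik and Kötzing [6] extend the approach to lattices. For strings, Linard, de la Higuera and Vaandrager [8] describe the relation between languages and sets of local pieces as a Galois connection.

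Our proof selects no trees and never compares the target with the other languages of the class. The moment $m$ at which the learner stops changing takes the place of the sample. A single cycle of implications then gives both inclusions between the target and the final hypothesis.

The saving over [5] is smaller than the saving over [11]. Heinz's argument is already short, and it rests on the same two facts as ours, that $F(L)$ is finite and that it defines $L$. What we remove is the passage through samples and least languages. A shortcut this elementary may well be folklore.

### 3.2 General Criteria

For fixed $\Sigma$, $k$ and $l$ there are finitely many $(k,l)$-contextual languages. The class therefore has finite elasticity, and some learner identifies it by the theorem of Wright, as corrected by Motoki, Shinohara and Wright [13, 9]. This route moves the convergence argument into the cited theorem, and it needs a further argument for the particular learner of [11].

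The earlier work closest in spirit to our proof is algebraic. Stephan and Ventsov [12] relate the learning of ideals from positive data to the Noetherian property of the ring, and de Brecht et al. [2] extend this connection to closure systems. The idea that hypotheses converge because ascending chains stop belongs to that line of work. For forks the chain lies in a finite set, so none of that theory is needed.

## 4 Conclusion

We have proved directly that the learner of [11] identifies every $(k,l)$-contextual tree language in the limit. Its set of forks must stop growing, and the final set defines the target. The examples that made the set grow form a characteristic sample.

The proof uses nothing about forks except that there are finitely many. It therefore also applies when $F(t)$ is replaced, in both the learner and Definition 1, by the forks of $t$ that contain a marked node, as in the wrappers of [11, Section 4.2]. Like the original theorem, it assumes that $k$ and $l$ are fixed, and it does not address the heuristic choice of distinguishing contexts.
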